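\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\diag}{diag}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf
An Elementary Proof of the Error Bound for Identifying \\ a System with Data from Similar Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the finite sample bound of Xin, Ye, Chiu and Sundaram for weighted least squares identification of a linear system, where part of the data comes from a similar system. We give a short, self-contained proof of this bound that loses none of its constants. The proof tests a random matrix against one random direction, and needs only the volume of a cone and the moment generating function of a chi-square variable. This one step replaces the Gaussian comparison, Gaussian concentration and covering arguments on which the original proof rests. It also removes one of the two sample size conditions and reduces the noise term.
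\end{abstract}

\section{Introduction} \label{sec: introduction}

A finite sample analysis of system identification tells us how much data is enough to learn a model to a given accuracy. When experiments on the system of interest are expensive, some of that data may come from a simulator or from another related system. Xin, Ye, Chiu and Sundaram \cite{xin2022} analyzed weighted least squares in this situation, given multiple independent trajectories from each system. Their main theorem bounds the error by a noise term plus a model difference term, with explicit constants.

Their proof, which builds on \cite{dean2020}, imports two random matrix estimates. The first bounds the extreme singular values of a Gaussian matrix \cite{davidson2001}, \cite[Corollary~5.35]{vershynin2010}. It is derived from the comparison inequalities of Slepian and Gordon, together with Gaussian concentration for Lipschitz functions. The second bounds a product of independent Gaussian matrices \cite[Lemma~1]{dean2020}. It is derived from a sub-exponential tail bound and coverings of two spheres. The later paper \cite{xin2023} allows sub-Gaussian data and captures the benefit of long trajectories, but it proves a different bound, with unspecified constants and a time-invariant auxiliary system.

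There are more elementary ways to control a sample covariance matrix, such as covering arguments \cite{matni2019} and the PAC-Bayesian method \cite{oliveira2016,mourtada2019,zhivotovskiy2021}. The obstacle to using them here is that the theorem of \cite{xin2022} allows only eight trajectories per dimension. For comparison, in dimension $d$, \cite[Proposition~III.2]{matni2019} asks for $24d\log\frac{9}{\delta}$ samples, and the deviation bound in \cite[Proposition~2]{zhivotovskiy2021} carries a factor of $52$.

In this paper, we prove the full theorem from one elementary lemma, applied once to the regressors and once to the noise. The lemma says that if a symmetric matrix has a large norm, then its quadratic form is almost as large on a whole spherical cap, which a random direction has a known chance of hitting. The idea of a random test direction is not ours. Dixon \cite{dixon1983} used it to estimate extreme eigenvalues, and the closest argument we know is the bound of Sankar, Spielman and Teng on the inverse of a square Gaussian matrix \cite[proof of Theorem~3.3]{sankar2006}. Averages over caps and spheres also take the place of coverings in \cite{mourtada2019} and \cite{liu2025}, respectively. Our contribution is a two-sided form of this argument that is accurate enough to replace both estimates used in \cite{xin2022}. As in that paper, we group the samples by time step and whiten each group. No result from the references is needed in our proofs.

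\section{Mathematical notation and terminology} \label{sec: notation}

All matrices are real, and $*$ denotes the transpose. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $\lambda_{min}(\cdot)$ is the smallest eigenvalue and $\preceq$ is the positive semidefinite order. A matrix is \emph{standard Gaussian} if its entries are independent $\mathcal{N}(0,1)$ variables, and $\chi^2_m$ is a sum of the squares of $m$ such variables. The indicator of an event $\mathcal{E}$ is $\mathbf{1}_{\mathcal{E}}$. Logarithms are natural.

\section{Problem formulation and algorithm} \label{sec: problem formulation}

We recall the setting of \cite{xin2022}. The true system and the auxiliary system are, respectively,
\begin{align*}
\bar{x}_{k+1}&=\bar{A}\bar{x}_{k}+\bar{B}\bar{u}_{k}+\bar{w}_{k},\\
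\hat{x}_{k+1}&=\hat{A}_{k}\hat{x}_{k}+\hat{B}_{k}\hat{u}_{k}+\hat{w}_{k},
\end{align*}
with states in $\mathbb{R}^n$ and inputs in $\mathbb{R}^p$. Let $d=n+p\geq 2$. For the true system, $\bar{x}_0\sim\mathcal{N}(0,\sigma_{\bar{x}}^2I_n)$, $\bar{u}_k\sim\mathcal{N}(0,\sigma_{\bar{u}}^2I_p)$ and $\bar{w}_k\sim\mathcal{N}(0,\sigma_{\bar{w}}^2I_n)$ are all independent, with positive variances. The same holds for the auxiliary system, with variances $\sigma_{\hat{x}}^2,\sigma_{\hat{u}}^2,\sigma_{\hat{w}}^2$. States and inputs are observed along $N_r$ independent trajectories (rollouts) of the true system and $N_p$ independent rollouts of the auxiliary system, each of length $T$. The unknown is $\Theta=[\bar{A}\;\;\bar{B}]$, and the model difference at time $k$ is $\delta_{\Theta_k}=[\hat{A}_k\;\;\hat{B}_k]-\Theta$.

The regressors $\bar{z}_k=[\bar{x}_k^*\;\;\bar{u}_k^*]^*$ and $\hat{z}_k=[\hat{x}_k^*\;\;\hat{u}_k^*]^*$ are centered Gaussian vectors with positive definite covariances $\bar{\Sigma}_k$ and $\hat{\Sigma}_k$. Explicitly, $\bar{\Sigma}_k=\diag(P_k,\sigma_{\bar{u}}^2I_p)$, where $P_0=\sigma_{\bar{x}}^2I_n$ and
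\begin{equation*}
P_{k+1}=\bar{A}P_k\bar{A}^*+\sigma_{\bar{u}}^2\bar{B}\bar{B}^*+\sigma_{\bar{w}}^2I_n,
\end{equation*}
and likewise for $\hat{\Sigma}_k$.

We arrange the samples in $2T$ groups, one for each system and each time $k\in\{0,\ldots,T-1\}$. The size, weight, noise level, covariance and model difference of group $j$ are
\begin{equation*}
(m_j,\alpha_j,\sigma_j,\Sigma_j,D_j)=
\begin{cases}
(N_r,1,\sigma_{\bar{w}},\bar{\Sigma}_k,0),\\
(N_p,q_k,\sigma_{\hat{w}},\hat{\Sigma}_k,\delta_{\Theta_k}),
\end{cases}
\end{equation*}
for the true and the auxiliary system, respectively. Here the $q_k\geq 0$ are fixed design parameters. Let the columns of $Z_j\in\mathbb{R}^{d\times m_j}$ and $W_j,X_j\in\mathbb{R}^{n\times m_j}$ be the regressors, noises and next states in group $j$, with one column per rollout. Thus $X_j=(\Theta+D_j)Z_j+W_j$.

The algorithm of \cite{xin2022} returns the minimizer $\Theta_{WLS}=[\bar{A}_{WLS}\;\;\bar{B}_{WLS}]$ of $\sum_j\alpha_j\|X_j-\tilde{\Theta}Z_j\|_F^2$ over $\tilde{\Theta}\in\mathbb{R}^{n\times d}$. If $V=\sum_j\alpha_jZ_jZ_j^*$ is invertible, then $\Theta_{WLS}=(\sum_j\alpha_jX_jZ_j^*)V^{-1}$, and so
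\begin{equation} \label{error}
\Theta_{WLS}-\Theta=\sum_j\alpha_j\big(W_jZ_j^*+D_jZ_jZ_j^*\big)V^{-1}.
\end{equation}

\section{Analysis of the System Identification Error} \label{sec: analysis}

We first reduce the norm of a random matrix to a single quadratic form. We then apply this reduction to one group of samples, and finally sum over the groups.

\subsection{Intermediate Results}

\begin{lemma} \label{lemma: direction}
Let $S$ be a random symmetric $d\times d$ matrix, where $d\geq 2$. For every $t>0$,
\begin{equation*}
\Prob(\|S\|>t)\leq 10e^{1.4d}\sup_{\|v\|=1}\Prob\big(|v^*Sv|>\tfrac{7}{8}t\big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\theta=x/\|x\|$, where $x$ is uniform in the unit ball of $\mathbb{R}^d$ and independent of $S$. Condition on $S$, and choose a unit eigenvector $a$ whose eigenvalue $\lambda$ satisfies $|\lambda|=\|S\|$. Let
\begin{equation*}
K=\big\{z\in\mathbb{R}^d:\|z\|\leq 1,\ a^*z\geq\tfrac{\sqrt{15}}{4}\|z\|\big\}.
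\end{equation*}
If $x\in K\cup(-K)$, then the component $y$ of $\theta$ orthogonal to $a$ has $\|y\|\leq\frac14$. Since $\theta^*S\theta=\lambda(1-\|y\|^2)+y^*Sy$, in this case
\begin{equation*}
|\theta^*S\theta|\geq(1-2\|y\|^2)\|S\|\geq\tfrac78\|S\|.
\end{equation*}

The convex set $K$ contains $0$, $a$, and the $(d-1)$-dimensional disc of radius $\frac14$ that is centered at $\frac{\sqrt{15}}{4}a$ and orthogonal to $a$. Hence it contains two cones on opposite sides of this disc, with heights adding up to $1$. Their total volume is $\omega 4^{1-d}/d$, where $\omega$ is the volume of the unit ball of $\mathbb{R}^{d-1}$. The unit ball of $\mathbb{R}^d$ fits in a cylinder of volume $2\omega$, so $x\in K\cup(-K)$ with probability at least $4^{1-d}/d$. Therefore,
\begin{align*}
\frac{4^{1-d}}{d}\,\Prob(\|S\|>t)&\leq\Prob\big(|\theta^*S\theta|>\tfrac78t\big)\\
&\leq\sup_{\|v\|=1}\Prob\big(|v^*Sv|>\tfrac78t\big),
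\end{align*}
where the last step conditions on $\theta$ instead of $S$. Finally, $4<e^{1.39}$ and $d\leq 100e^{0.01d-1}<40e^{0.01d}$, so $d\,4^{d-1}\leq 10e^{1.4d}$.
\end{proof}

The quadratic forms that we will meet reduce to chi-square variables, for which we use the usual Chernoff bounds
\begin{align}
\Prob\big(|\tfrac{1}{m}\chi_m^2-\tfrac54|>\tfrac78\big)&\leq 2e^{-0.175m}, \label{chi two sided}\\
\Prob(\chi_m^2>t)&\leq 2^{m/2}e^{-t/4}. \label{chi upper}
\end{align}
Both follow from Markov's inequality and $\mathbb{E}e^{s\chi_m^2}=(1-2s)^{-m/2}$ for $s<\frac12$. Indeed, $s=\frac14$ gives \eqref{chi upper}. The choice $s=\frac12(1-\frac1b)$ gives the bound $e^{-m(b-1-\log b)/2}$ on $\Prob(\chi_m^2<bm)$ if $0<b<1$, and on $\Prob(\chi_m^2>bm)$ if $b>1$. At $b=\frac38$ and $b=\frac{17}{8}$, the values of $b-1-\log b$ are $0.355\ldots$ and $0.371\ldots$, which gives \eqref{chi two sided}.

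\begin{proposition} \label{prop: group}
Let $G\in\mathbb{R}^{d\times m}$ and $H\in\mathbb{R}^{n\times m}$ be independent standard Gaussian matrices. Fix $\eta\in(0,\frac14)$, let $m\geq 8d+16\log\frac{2}{\eta}$, and set $r=n+d+\log\frac{9}{\eta}$. With probability at least $1-2\eta$,
\begin{equation} \label{group bounds}
\frac{m}{4}I_d\preceq GG^*\preceq\frac{9m}{4}I_d
\quad\text{and}\quad
\|HG^*\|\leq 4\sqrt{mr}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal{E}$ be the event that the two-sided bound on $GG^*$ holds. This is exactly the event $\|S\|\leq 1$, for $S=\frac1mGG^*-\frac54I_d$. For a fixed unit vector $v$, the variable $v^*GG^*v$ is distributed as $\chi_m^2$. By Lemma~\ref{lemma: direction} and \eqref{chi two sided},
\begin{equation*}
\Prob(\mathcal{E}^c)\leq 20e^{1.4d-0.175m}\leq 20(\eta/2)^{2.8}\leq\eta,
\end{equation*}
where the last step uses $(\eta/2)^{1.8}<8^{-1.8}<\frac{1}{10}$.

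Next, take $S=\mathbf{1}_{\mathcal{E}}GH^*HG^*$, so that $\|S\|=\mathbf{1}_{\mathcal{E}}\|HG^*\|^2$. Given $G$, we have $HG^*v\sim\mathcal{N}(0,\|G^*v\|^2I_n)$, and $\|G^*v\|^2\leq\frac{9m}{4}$ on $\mathcal{E}$. Hence $\Prob(v^*Sv>14mr)\leq\Prob(\chi_n^2>6r)$. By Lemma~\ref{lemma: direction} and \eqref{chi upper},
\begin{align*}
\Prob(\|S\|>16mr)&\leq 10e^{1.4d}\,2^{n/2}e^{-1.5r}\\
&\leq 10(\eta/9)^{1.5}\leq\eta.
\end{align*}
Adding the two failure probabilities proves the claim.
\end{proof}

\subsection{Main Results and Insights}

We can now bound the error in \eqref{error}.

\begin{theorem} \label{thm: main}
Fix $\delta\in(0,\frac14)$, and suppose that $\min(N_r,N_p)\geq N_0=8(n+p)+16\log\frac{2T}{\delta}$. Define
\begin{align*}
M&=N_r\sum_{k=0}^{T-1}\bar{\Sigma}_k+N_p\sum_{k=0}^{T-1}q_k\hat{\Sigma}_k,\\
c&=16\sqrt{2n+p+\log\tfrac{9T}{\delta}}.
\end{align*}
With probability at least $1-4\delta$, the matrix $V$ is invertible and
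\begin{align}
&\max(\|\bar{A}_{WLS}-\bar{A}\|,\|\bar{B}_{WLS}-\bar{B}\|)\nonumber\\
&\leq\underbrace{\frac{c\sum_{k=0}^{T-1}\big(\sqrt{N_r}\sigma_{\bar{w}}\|\bar{\Sigma}_k^{\frac12}\|+\sqrt{N_p}\sigma_{\hat{w}}q_k\|\hat{\Sigma}_k^{\frac12}\|\big)}{\lambda_{min}(M)}}_{\text{Noise term}}\nonumber\\
&\quad+\underbrace{\frac{9N_p\sum_{k=0}^{T-1}q_k\|\delta_{\Theta_k}\|\|\hat{\Sigma}_k\|}{\lambda_{min}(M)}}_{\text{Model difference term}}. \label{main bound}
\end{align}
\end{theorem}

\begin{proof}
The columns in a group come from independent rollouts, and the noise at time $k$ is independent of the regressor at time $k$. Thus, for each $j$, the matrices $G_j=\Sigma_j^{-\frac12}Z_j$ and $H_j=W_j/\sigma_j$ are independent and standard Gaussian. Apply Proposition~\ref{prop: group} to each group with $\eta=\delta/T$, so that $4\sqrt{r}=c/4$. By a union bound, which needs no independence between groups, \eqref{group bounds} holds for all $2T$ groups with probability at least $1-4\delta$. On that event,
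\begin{align*}
V&=\sum_j\alpha_j\Sigma_j^{\frac12}G_jG_j^*\Sigma_j^{\frac12}\succeq\tfrac14M,\\
\|W_jZ_j^*\|&=\sigma_j\|H_jG_j^*\Sigma_j^{\frac12}\|\leq\tfrac{c}{4}\sqrt{m_j}\,\sigma_j\|\Sigma_j^{\frac12}\|,\\
\|D_jZ_jZ_j^*\|&\leq\tfrac94m_j\|D_j\|\|\Sigma_j\|.
\end{align*}
The first line shows that $V$ is invertible, with $\|V^{-1}\|\leq 4/\lambda_{min}(M)$. The triangle inequality in \eqref{error} now bounds $\|\Theta_{WLS}-\Theta\|$ by the right side of \eqref{main bound}. The same bound holds for its blocks $\bar{A}_{WLS}-\bar{A}$ and $\bar{B}_{WLS}-\bar{B}$.
\end{proof}

The main theorem of \cite{xin2022} follows at once.

\begin{coro}[Theorem 1 of \cite{xin2022}] \label{coro: original}
Fix $\delta>0$, and suppose that $\min(N_r,N_p)\geq\max\{N_0,N_1\}$, where $N_1=(4n+2p)\log\frac{T}{\delta}$. With probability at least $1-4\delta$, inequality \eqref{main bound} holds with $c$ replaced by
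\begin{equation*}
c_0=16\sqrt{(2n+p)\log\tfrac{9T}{\delta}}.
\end{equation*}
\end{coro}

\begin{proof}
The statement is vacuous if $\delta\geq\frac14$. Otherwise, both $2n+p$ and $\log\frac{9T}{\delta}$ exceed $2$, so their sum is at most their product. Hence $c\leq c_0$, and Theorem~\ref{thm: main} applies.
\end{proof}

Note that the condition involving $N_1$ was never used, and that the dimension and the logarithm are added in $c$, whereas they are multiplied in $c_0$.

\begin{remark} \textbf{Why the constants survive.}
The theorem does not need the sharp location of the spectrum of $\frac1mGG^*$, which is what Gaussian comparison provides. It only needs the interval $[\frac14,\frac94]$, and centering at the midpoint $\frac54$ turns both endpoints into one norm bound. In \eqref{chi two sided}, the $8d$ rollouts in $N_0$ then pay for a factor of $e^{1.4d}\approx 4.06^d$. This is too little for a union bound over the usual $\frac14$-net, whose size is bounded by $9^d$. It is enough for the cap, which costs $d\,4^{d-1}$. Moreover, the cap is centered at an eigenvector, so the quadratic form has no first order term there and loses only a factor of $\frac78$.
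\end{remark}

\section{Conclusion and future work} \label{sec: conclusion}

We proved the error bound of \cite{xin2022}, in a slightly stronger form, from the volume of a cone and scalar chi-square tails. One lemma controls the smallest eigenvalue, the largest eigenvalue and the noise term. Like the original proof, ours adds the noise terms of different time steps by the triangle inequality, so it does not show the gain from longer rollouts established in \cite{xin2023}. Since Lemma~\ref{lemma: direction} assumes nothing about the distribution of the matrix, it would be interesting to see whether it can also shorten that analysis and make its constants explicit.

\end{document}
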